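# NONDEGENERATE LAGRANGE MULTIPLIERS FOR BOUNDED, UNSATURATED BOUNDARY VELOCITY CONTROLS OF STEADY INCOMPRESSIBLE FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscous drag is minimized over steady Navier–Stokes flows in two or three dimensions whose boundary velocity lies in a closed convex subset of $H^{1/2}$. The multiplier rule of Gunzburger, Hou, and Svobodny involves the cost only under property C, a hypothesis on the unknown optimal flow. We prove that property C holds, for every viscosity and every flow, if the control is bounded and can be varied in all directions on a boundary set of positive measure. At a local minimum the adjoint velocity is then unique. The condition is met by every control when the velocity is confined, on an actuated patch, to uniformly bounded convex sets containing a fixed ball about the origin, and vanishes on a remaining part of the wall of positive measure. An example in an annulus shows that the rule can fail when pointwise constraints are active everywhere.

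**Key words.** optimal control, Navier–Stokes equations, boundary control, constraint qualification, unique continuation

**AMS subject classifications.** 49K20, 76D55, 35Q30, 35B60

## 1. Introduction

We study the necessary conditions satisfied by a boundary velocity that minimizes the energy dissipated in a steady viscous flow. The velocity is prescribed on the surface $\Gamma_c$ of a body and must belong to a closed convex set $\mathcal U$. At high Reynolds number one control may produce several flows, and the linearized equations may be singular. It is then unclear whether an optimal flow satisfies any adjoint system in which the drag appears.

Gunzburger, Hou, and Svobodny [11, Theorem 1] proved an alternative. If $\mathcal U$ has *property C* at a local minimum, the expected multiplier rule holds. Otherwise they obtain only a relation that does not contain the cost. Property C concerns the adjoint null vectors of the optimal flow, so it cannot be read off from the data. They observe that it holds for unconstrained controls (see also [10]), and it remains a hypothesis for their pointwise constraints $g(s)\in A(s)$.

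Later work on constrained controls meets the same difficulty. Abergel and Casas [1] give conditions of Fritz John type, in which the multiplier of the cost may vanish. The analysis of pointwise constrained boundary control in [7] assumes that the viscosity is large relative to the optimal flow. The recent treatment of distributed control in [9] assumes that the linearization is invertible.

We remove all hypotheses on the flow for a natural class of constraints. Theorem 1 shows that property C holds whenever the control is bounded and *unsaturated*, that is, free to move in every direction on some set of positive measure. Suppose, for instance, that
$$|g|\le 1\ \text{ on an open patch},\qquad g=0\ \text{ on the rest of }\Gamma_c,$$
the rest having positive measure. A function in $H^{1/2}$ cannot jump from $|g|=0$ to $|g|=1$, and it follows that every control is unsaturated. Hence every local minimum satisfies the nondegenerate rule, with a unique adjoint velocity, for every viscosity and every inflow.

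Section 4 gives consequences for finite-dimensional approximations of such control sets and for the stability of the minimal drag. In §5 we show that saturation is a real obstruction. There a force-free flow, with nonzero flux through the body, is the unique optimal solution under pointwise constraints and has no nondegenerate multiplier. Our positive results use all components of the boundary velocity. They do not cover purely normal or purely tangential controls, or a fixed finite number of blow holes.

The set on which an $H^{1/2}$ control is unsaturated need not contain an open set. As a tool we therefore need unique continuation from a measurable subset of the boundary. For the Stokes system, continuation from open sets is due to Fabre and Lebeau [8], and strong continuation at interior points to Regbaoui [16]. Strong continuation at the boundary is treated for scalar equations in [2] and for planar clamped plates in [3], [15]. These results do not cover the statement we need, so we prove it in §3.

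**1.1. Notation.** Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded connected $C^\infty$ domain whose boundary has two connected components, $\Gamma_e$ and $\Gamma_c$. The outer normal is $\mathbf n$, and $\gamma_c$ is the trace on $\Gamma_c$. We split $\Gamma_e$ into an open, possibly empty, traction-free part $\Gamma_{(2)}$ and its complement $\Gamma_{(1)}$, which has nonempty interior. Both boundary value problems of [11] are thus included.

We put $d(x)=\operatorname{dist}(x,\Gamma_c)$ and fix a thin collar $\Omega'=\{x\in\Omega:d<d_0\}$ on whose closure $d$ is smooth. The norm of $H^m(\Omega)$ is $\|\cdot\|_m$. Scalar and vector-valued spaces are written alike.

For $\nu>0$ and $D(v)=\frac12(\nabla v+\nabla v^T)$, define
$$a(u,v)=2\nu\int_\Omega D(u):D(v),\qquad c(u,v,w)=\int_\Omega (u\cdot\nabla)v\cdot w,$$
$$\ell_v(w,\xi)=a(w,\xi)+c(v,w,\xi)+c(w,v,\xi),$$
$$X=\{v\in H^1(\Omega):\operatorname{div}v=0\},\quad X_c=\{w\in X:w|_{\Gamma_{(1)}}=0\},\quad V=\{w\in X_c:\gamma_cw=0\}.$$
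By Korn's inequality $a$ is coercive on $X_c$. Since $H^1\subset L^4$ compactly, $c$ is bounded and weakly sequentially continuous. Define $L_v:X_c\to V'$ by $L_vw=\ell_v(w,\cdot)$. Its restriction to $V$ is Fredholm of index zero, and the annihilator of $L_vV$ is
$$N(v)=\{\xi\in V:\ell_v(w,\xi)=0\ \ \forall w\in V\}.$$

## 2. The optimization problem: unsaturated boundary controls

Let $\mathcal U\subset H^{1/2}(\Gamma_c)$ be closed and convex, and let $v_\infty$ be the trace on $\Gamma_{(1)}$ of an $H^1$ field. A pair $(v,g)\in X\times\mathcal U$ is *admissible* if
$$v|_{\Gamma_{(1)}}=v_\infty,\qquad\gamma_cv=g,\qquad a(v,\xi)+c(v,v,\xi)=0\quad\forall\xi\in V.$$
We minimize the dissipation $J(v)=a(v,v)$ over admissible pairs. Local minima are understood in the $H^1$ norm of $v$.

If $\Gamma_{(2)}$ is empty, controls that violate the balance of flux belong to no admissible pair, and we discard them from $\mathcal U$. With this convention, $\mathcal U-\mathcal U$ lies in the closed space $\gamma_cX_c$. Let $E:\gamma_cX_c\to X_c$ be a bounded linear right inverse of $\gamma_c$, and put
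$$K(g)=\{w\in X_c:g+\gamma_cw\in\mathcal U\}.$$

**DEFINITION 1** ([11]). The set $\mathcal U$ has *property C* at an admissible pair $(v,g)$ if for each nonzero $\xi\in N(v)$ there is $w\in K(g)$ with $\ell_v(w,\xi)<0$.

Here $\ell_v(w,\xi)$ is the weak form of the boundary traction integral used in [11]; compare (2.4) below.

**2.1. Unsaturated controls.**

**DEFINITION 2.** A control $g\in\mathcal U$ is *unsaturated* if there is a nonzero scalar $\rho\in H^{1/2}(\Gamma_c)$ such that $g+\rho\phi\in\mathcal U$ for every smooth vector field $\phi$ on $\Gamma_c$ with $|\phi|\le1$ and $\int_{\Gamma_c}\rho\phi\cdot\mathbf n=0$.

This definition involves neither the flow nor the viscosity. Our main examples are the sets
$$\mathcal U=\{g\in H^{1/2}(\Gamma_c):g(s)\in A(s)\text{ a.e.}\},\tag{2.1}$$
subject to the flux convention, where each $A(s)\subset\mathbb R^n$ is nonempty, compact and convex. We consider two cases.

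**(P)** There are a measurable $\Gamma_a\subset\Gamma_c$ with nonempty interior and constants $0<\alpha\le\alpha'$ such that
$$\{|z|\le\alpha\}\subset A(s)\subset\{|z|\le\alpha'\}\quad\text{for }s\in\Gamma_a.$$
The set $\Gamma_c\setminus\Gamma_a$ has positive measure, and $A(s)=\{0\}$ there.

**(L)** The map $s\mapsto A(s)$ is Lipschitz in the Hausdorff metric.

In both cases all controls are bounded.

**LEMMA 2.1.** *Under (P), every $g\in\mathcal U$ is unsaturated. Under (L), $g\in\mathcal U$ is unsaturated unless $g(s)\in\partial A(s)$ for almost every $s$.*

*Proof.* The Gagliardo seminorm shows that a Lipschitz function of $(s,g(s))$ belongs to $H^{1/2}$.

Assume (P). If $g=0$, take for $\rho$ a small smooth bump supported in $\Gamma_a$. Otherwise put
$$\rho=\max\{0,\min(|g|,\alpha-|g|)\}.$$
Where $\rho\ne0$ we have $s\in\Gamma_a$ and $|g+\rho\phi|\le\alpha$. It remains to show that $\rho\not\equiv0$.

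If $\rho\equiv0$, then $\min(|g|,\alpha)/\alpha$ is a characteristic function in $H^{1/2}(\Gamma_c)$. Such a function is constant on a connected manifold [5]. But this one vanishes on $\Gamma_c\setminus\Gamma_a$ and is not identically zero, a contradiction.

Assume (L). The radius of the largest ball about $g(s)$ contained in $A(s)$ is
$$\rho(s)=\min_{|e|=1}\Big(\max_{z\in A(s)}z\cdot e-g(s)\cdot e\Big).$$
This is a Lipschitz function of $(s,g(s))$, and it vanishes exactly where $g(s)\in\partial A(s)$. □

**2.2. The Lagrange multiplier rule.** The main result is the following.

**THEOREM 1.** *Let $\nu>0$ and $v_\infty$ be arbitrary, and let $\mathcal U$ be closed and convex. Let $(\hat v,\hat g)$ be admissible, with $\hat g\in L^\infty(\Gamma_c)$ unsaturated. Then $\mathcal U$ has property C at $(\hat v,\hat g)$. If this pair is a local minimum, there is exactly one $\hat\xi\in V$ such that*
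$$2a(\hat v,w)+\ell_{\hat v}(w,\hat\xi)\ge0\qquad\forall w\in K(\hat g).\tag{2.2}$$
*In particular, for the control sets (2.1):*

(i) *Under (P), property C holds at every admissible pair, and every local minimum has a unique multiplier satisfying (2.2).*

(ii) *Under (L), the same conclusions hold unless $\hat g(s)\in\partial A(s)$ for almost every $s\in\Gamma_c$.*

Since $V\subset K(\hat g)$, equality holds in (2.2) for $w\in V$. This is the adjoint equation with source $-J'(\hat v)$. The left side of (2.2) therefore depends only on $\gamma_cw=g-\hat g$, and the inequality is the minimum principle. These are the relations (2.8) and (2.10) of [11], with the pressure and trace multipliers eliminated.

The proof uses the next theorem, established in §3, and a regularity lemma.

**THEOREM 2.** *Let a vector field $\xi$ and a scalar $\pi$, both in $H^2(\Omega')$, satisfy*
$$|-\Delta\xi+\nabla\pi|\le M|\nabla\xi|,\qquad\operatorname{div}\xi=0\quad\text{in }\Omega',\qquad\xi=0\quad\text{on }\Gamma_c,$$
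*for some constant $M$. If $\partial_{\mathbf n}\xi-\pi\mathbf n=0$ on a subset of $\Gamma_c$ of positive measure, then $\xi$ and $\pi$ vanish on a nonempty open subset of $\Omega'$.*

**LEMMA 2.2.** *Let $(v,g)$ be admissible with $g\in L^\infty$, and let $\xi\in N(v)$. There is $\pi$ such that*
$$-\nu\Delta\xi+\nabla\pi=2D(\xi)v\quad\text{in }\Omega.\tag{2.3}$$
*The functions $v,\xi,\pi$ are smooth in $\Omega$, with $v\in L^\infty(\Omega')$, $\xi\in H^3(\Omega')$, and $\pi\in H^2(\Omega')$. If $w\in X_c$ has zero flux through $\Gamma_c$, then*
$$\ell_v(w,\xi)=\int_{\Gamma_c}\lambda\cdot w,\qquad\lambda=\nu\partial_{\mathbf n}\xi-\pi\mathbf n.\tag{2.4}$$

*Proof.* For $w\in X$ vanishing near $\Gamma_e$, integration by parts gives
$$c(v,w,\xi)+c(w,v,\xi)=-\int_\Omega2D(\xi)v\cdot w.$$
De Rham's theorem yields (2.3). Interior smoothness is standard.

On $\Omega'$ write $v=v_1+v_2$, where $v_1$ is the force-free Stokes flow with the boundary values of $v$. The maximum modulus theorem [14] bounds a Stokes flow in a smooth bounded domain by a constant times the supremum of its boundary values. It applies to data in $H^{1/2}\cap L^\infty$ by mollifying and correcting the flux. Thus $v_1\in L^\infty(\Omega')$.

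The field $v_2$ solves a Stokes problem with zero boundary values and force $-(v\cdot\nabla)v\in L^{3/2}$. The $W^{2,p}$ estimates [6] give $v_2\in W^{2,3/2}$, so $v\in L^p(\Omega')$ for all finite $p$. The force is then in $L^{7/4}$, and $v_2\in W^{2,7/4}\subset L^\infty$.

Apply the same estimates to (2.3) on $\Omega'$. They give first $\xi\in H^2$ and then $\xi\in W^{2,6}\subset W^{1,\infty}$. Hence $D(\xi)v\in H^1$, and so $\xi\in H^3$ and $\pi\in H^2$.

In (2.4) we may replace $w$ by a solenoidal field with the same trace on $\Gamma_c$ and supported in the collar, because the difference lies in $V$. On $\Gamma_c$ we have $\partial_{\mathbf n}\xi\cdot\mathbf n=\operatorname{div}\xi=0$, so $2D(\xi)\mathbf n=\partial_{\mathbf n}\xi$. Green's formula now gives (2.4). □

*Proof of Theorem 1.* Take $\rho$ from Definition 2. Let $W$ be the space of those $w\in X_c$ whose trace on $\Gamma_c$ has zero flux and equals $\rho\phi$ for some smooth $\phi$. For each $w\in W$, both $\varepsilon w$ and $-\varepsilon w$ belong to $K=K(\hat g)$ when $\varepsilon$ is small. We claim that
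$$\xi\in N(\hat v),\quad\ell_{\hat v}(w,\xi)=0\ \ \forall w\in W\quad\Longrightarrow\quad\xi=0.\tag{2.5}$$

By (2.4), the functional $\phi\mapsto\int\rho\lambda\cdot\phi$ vanishes on the kernel of $\phi\mapsto\int\rho\mathbf n\cdot\phi$. Thus $\rho(\lambda-c_0\mathbf n)=0$ for some constant $c_0$. After adding $c_0$ to $\pi$, we have $\lambda=0$ on $\{\rho\ne0\}$.

By Lemma 2.2, Theorem 2 applies to $(\xi,\pi/\nu)$, so $\xi$ and $\pi$ vanish on an open set. Taking the divergence of (2.3) gives $\Delta\pi=\hat v\cdot\Delta\xi+2D(\xi):\nabla\hat v$. Therefore
$$|\Delta\xi|+|\Delta\pi|\le C(|\nabla\xi|+|\nabla\pi|)$$
locally in $\Omega$. By Aronszajn's theorem [4], a solution of such a system of inequalities in a connected domain is zero if it vanishes on an open set. This proves (2.5).

If $\xi\in N(\hat v)$ and $\ell_{\hat v}(\cdot,\xi)\ge0$ on $K$, then $\ell_{\hat v}(\cdot,\xi)=0$ on $W$, and $\xi=0$. This is property C.

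The dual of the finite-dimensional space $V'/L_{\hat v}V$ is $N(\hat v)$. By property C, the image of the convex cone $L_{\hat v}(\mathbb R_+K)$ in this quotient lies in no closed half-space through the origin. It is therefore the whole quotient. Since $K+V=K$,
$$L_{\hat v}(\mathbb R_+K)=V'.\tag{2.6}$$

We use the following multiplier theorem [18]. Suppose that $0$ locally minimizes a $C^1$ functional $f$ on $\{w\in K:\mathcal G(w)=0\}$, where $K$ is closed and convex and $\mathcal G$ is a $C^1$ map of Banach spaces. If $\mathcal G'(0)(\mathbb R_+K)$ is the whole target space, some $\xi$ in its dual satisfies $f'(0)w+\langle\xi,\mathcal G'(0)w\rangle\ge0$ on $K$.

Take $f(w)=J(\hat v+w)$, and let $\mathcal G(w)\in V'$ be the Navier–Stokes residual of $\hat v+w$. By (2.6) we obtain (2.2).

Every multiplier gives equality in (2.2) on $V$ and on $W$. The difference of two multipliers thus satisfies the hypotheses of (2.5) and is zero. Statements (i) and (ii) follow from Lemma 2.1. □

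*Remark.* The proof applies to any $C^1$ cost on $X$, with its derivative in place of $2a(\hat v,\cdot)$.

## 3. Unique continuation from a boundary set of positive measure

We prove Theorem 2. Since $\partial_{\mathbf n}\xi$ is tangential and the tangential derivatives of $\xi$ vanish, both $\nabla\xi$ and $\pi$ vanish on the given set. Place the origin at a density point of that set. Write
$$r=|x|,\qquad\Omega_R=\Omega\cap\{r<R\},\qquad F=-\Delta\xi+\nabla\pi.$$

**3.1. Vanishing to infinite order.**

**LEMMA 3.1.** *For every $k$, the $L^2(\Omega_R)$ norms of $\xi,\nabla\xi,\pi,\nabla\pi$ are $O(R^k)$ as $R\to0$.*

*Proof.* Let $m(R)=\|\nabla\xi\|_{L^2(\Omega_R)}+\|\pi\|_{L^2(\Omega_R)}$. Poincaré's inequality and the rescaled local Stokes estimate give, for small $R$,
$$R^{-1}\|\xi\|_{L^2(\Omega_R)}+R\|\nabla^2\xi\|_{L^2(\Omega_{3R/4})}+R\|\nabla\pi\|_{L^2(\Omega_{3R/4})}\le Cm(R).\tag{3.1}$$
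It suffices to treat $m$. If $m$ does not vanish to infinite order, there are $R_j\to0$ and $c_1>0$ with $m(R_j/2)\ge c_1m(R_j)>0$. Set
$$\xi_j(x)=\frac{R_j^{n/2-1}\xi(R_jx)}{m(R_j)},\qquad\pi_j(x)=\frac{R_j^{n/2}\pi(R_jx)}{m(R_j)}.$$

Flatten the rescaled boundaries by diffeomorphisms tending smoothly to the identity. By (3.1), a subsequence converges strongly in $H^1\times L^2$ on the half-ball of radius $2/3$, and the traces of $\nabla\xi_j$ and $\pi_j$ converge in $L^2$. The limit is nonzero by the choice of $R_j$. It solves the homogeneous Stokes system, since $|-\Delta\xi_j+\nabla\pi_j|\le MR_j|\nabla\xi_j|$.

The limit velocity vanishes on the flat boundary. So do its gradient and the limit pressure, because the origin is a density point. Extension by zero therefore gives a Stokes solution in a ball. It is analytic and hence zero, a contradiction. □

**3.2. Weighted inequalities for the Laplacian.** Put
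$$\delta=r^{1/5},\qquad y=d/r,\qquad\varphi_\beta=-\log r+\delta+\beta\delta^2y\quad(\beta=1,2),$$
$$\|f\|_{(\beta)}^2=\int_\Omega e^{2\tau\varphi_\beta}|f|^2r^{-n}dx,\qquad[f]^2=\int_{\Gamma_c}e^{2\tau\varphi_\beta}|f|^2r^{1-n}d\Gamma.$$
The boundary norm does not depend on $\beta$.

The term $\delta$ is the usual convexification of the logarithmic weight. The last term gives the boundary integrals a favorable sign, as the reduction to star-shaped domains does in [2]. Inequalities of the following kind with regular weights, divergence-form sources and nonzero boundary data appear in [13].

**LEMMA 3.2.** *There are positive constants $r_1,\tau_0,C$ with the following property. Let $\tau\ge\tau_0$, $|s|\le2$, and $\beta\in\{1,2\}$. Let $u\in H^2(\Omega)$ and $f,G\in L^2(\Omega)$ vanish near the origin and for $r\ge r_1$.*

(a) *If $\Delta u=f+\operatorname{div}G$ and $u=0$ on $\Gamma_c$, then*
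$$\tau\|r^s\delta^{1/2}u\|_{(\beta)}+\|r^{s+1}\delta^{1/2}\nabla u\|_{(\beta)}\le C\big(\tau^{-1/2}\|r^{s+2}f\|_{(\beta)}+\tau^{1/2}\|r^{s+1}G\|_{(\beta)}\big).$$

(b) *If $\Delta u=f+\operatorname{div}G$, then*
$$\tau^{1/2}\|r^s\delta^{1/2}u\|_{(\beta)}\le C\big(\tau^{-1}\|r^{s+2}f\|_{(\beta)}+\|r^{s+1}G\|_{(\beta)}+\tau^{1/2}[r^su]\big).$$

(c) *If $\Delta u=f+\operatorname{div}(dG)$ and $u=0$ on $\Gamma_c$, then*
$$\tau^{1/2}[r^{s+1}\delta\,\partial_{\mathbf n}u]\le C\big(\|r^{s+2}f\|_{(\beta)}+\|r^{s+2}(1+\tau y)G\|_{(\beta)}\big).$$

*Proof.* Fix a small $r_*$ and put $r_1=r_*/8$. Give $\mathcal D=\Omega_{r_*}$ the cylindrical metric $r^{-2}dx^2=dt^2+d\theta^2$, where $t=-\log r$. Let $\Sigma=\Gamma_c\cap\{0<r<r_*\}$.

In this proof all derivatives, integrals and Sobolev spaces refer to the cylindrical metric, except for the Euclidean Laplacian $\Delta_x$. The norms of $L^2(\mathcal D)$ and $L^2(\Sigma)$ are $\|\cdot\|$ and $|\cdot|_\Sigma$. We put $\|w\|_+^2=\|\nabla w\|^2+\tau^2\|w\|^2$, and $\|\cdot\|_-$ is the dual norm on $H^1_0(\mathcal D)'$.

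Let $c_n=(n-2)/2$, $\Phi=\tau\varphi_\beta+(c_n-s)t$, and $w=e^{\tau\varphi_\beta}r^su$. Then
$$e^{\tau\varphi_\beta}r^{s+2}\Delta_xu=Pw,\qquad P=e^\Phi(\Delta-c_n^2)e^{-\Phi}=S+T,$$
where
$$S=\Delta+|\nabla\Phi|^2-c_n^2,\qquad T=-2\nabla\Phi\cdot\nabla-\Delta\Phi.$$

*Step 1: the basic inequality.* The function $y$ has bounded derivatives of every order. Since $x\cdot\mathbf n=O(r^2)$ on $\Gamma_c$, for small $r_*$ and large $\tau$ we have
$$\nabla\Phi=\tau\big(\partial_t+O(\delta+\tau^{-1})\big),\qquad\nabla^2\Phi=\tau\big(\tfrac1{25}\delta\,dt^2+O(\delta^2)\big),\qquad\Delta^2\Phi=O(\tau\delta),$$
$$\partial_{\mathbf n}\Phi=-\tau\beta\delta^2+O(\tau r)\le-\tfrac12\tau\delta^2\quad\text{on }\Sigma.$$
For $w\in H^2$ with compact support in $\mathcal D\cup\Sigma$ and zero trace, integration by parts gives
$$2(Sw,Tw)=\int_{\mathcal D}\Big(4\nabla^2\Phi(\nabla w,\nabla w)+\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)w^2\Big)-2\int_\Sigma\partial_{\mathbf n}\Phi\,(\partial_{\mathbf n}w)^2.$$
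Consequently, for some $c_2>0$,
$$2(Sw,Tw)\ge c_2\tau^3\|\delta^{1/2}w\|^2-C\tau\|\delta\nabla w\|^2+\tau|\delta\partial_{\mathbf n}w|_\Sigma^2.$$
Multiplying $Sw$ by $\tau\delta w$ and integrating gives
$$\tau\|\delta^{1/2}\nabla w\|^2\le\|Sw\|^2+C\tau^3\|\delta^{1/2}w\|^2.$$
Now $\|Pw\|^2\ge\|Sw\|^2+2(Sw,Tw)$. Since $\sup\delta$ is small, the negative term can be absorbed, and
$$\tau^{3/2}\|\delta^{1/2}w\|+\tau^{1/2}\|\delta^{1/2}\nabla w\|+\tau^{1/2}|\delta\partial_{\mathbf n}w|_\Sigma\le C\|Pw\|.\tag{3.2}$$

*Step 2: sources in $H^{-1}$.* Let $w$ be as in Step 1 and supported in $r\le r_*/4$. Solve
$$(\Delta-\tau^2)w_1=Pw,\qquad w_1\in H^1_0(\mathcal D).$$
Then $\|w_1\|_+=\|Pw\|_-$, and $w_1$ is locally $H^2$ up to $\Sigma$.

Choose a compactly supported cutoff $\chi(t)$ that equals one on the support of $w$ and vanishes for $r\ge r_*/2$, with derivative bounds independent of $w$. Put
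$$w_2=w-\chi w_1,\qquad Q=P-\Delta+\tau^2=-2\nabla\Phi\cdot\nabla+O(\tau^2).$$
Then
$$Pw_2=-[\Delta,\chi]w_1-Q(\chi w_1),\qquad\|Pw_2\|\le C\tau\|Pw\|_-.\tag{3.3}$$
Applying (3.2) to $w_2$ yields
$$\tau\|\delta^{1/2}w\|+\|\delta^{1/2}\nabla w\|\le C\tau^{1/2}\|Pw\|_-.\tag{3.4}$$
If $\Delta_xu=f+\operatorname{div}G$, then, whatever the trace of $u$, one integration by parts gives
$$\|Pw\|_-\le C\big(\tau^{-1}\|r^{s+2}f\|_{(\beta)}+\|r^{s+1}G\|_{(\beta)}\big).\tag{3.5}$$
This proves (a).

*Step 3: boundary data.* Let $b\in H^{3/2}(\Sigma)$ have compact support. Let $H\in H^1(\mathcal D)$ solve $(\Delta-\tau^2)H=0$, with $H=b$ on $\Sigma$ and $H=0$ on $r=r_*$. Test the equation with $\psi H$, where $\psi=1-e^{-\tau y}$. Since $\partial_{\mathbf n}\psi=-\tau$ on $\Sigma$,
$$\int_{\mathcal D}\Big(\psi|\nabla H|^2+\big(\tau^2\psi-\tfrac12\Delta\psi\big)H^2\Big)=\frac\tau2|b|_\Sigma^2.$$
Here $-\Delta\psi=e^{-\tau y}(\tau^2|\nabla y|^2-\tau\Delta y)$ and $|\nabla y|^2=1-y^2+O(r)$. The coefficient of $H^2$ is therefore at least a positive constant times $\tau^2$. Thus
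$$\|H\|+\tau^{-1}\|\psi^{1/2}\nabla H\|\le C\tau^{-1/2}|b|_\Sigma.\tag{3.6}$$

To prove (b), take $b=w|_\Sigma$ and a cutoff $\chi$ as above that vanishes for $r\ge r_*/4$. We have $P(\chi H)=[\Delta,\chi]H+Q(\chi H)$. Moving the first derivatives onto the test function gives $\|P(\chi H)\|_-\le C\tau\|H\|$. Apply (3.4) to $w-\chi H$ and use (3.5) and (3.6). This proves (b).

*Step 4: the normal derivative.* Let $B$ denote the sum of norms on the right of (c). As $d=ry$, (3.5) gives $\tau\|Pw\|_-\le CB$. By (3.2) and (3.3),
$$\tau^{1/2}|\delta\partial_{\mathbf n}w_2|_\Sigma\le CB.$$
For smooth compactly supported $b$, with $H$ as in Step 3, Green's formula gives
$$\int_\Sigma b\,\partial_{\mathbf n}w_1=\int_{\mathcal D}H\,Pw.$$
Integrate the term $\operatorname{div}(dG)$ by parts. There is no boundary contribution, as one sees by inserting $\min(d/\varepsilon,1)$ and letting $\varepsilon\to0$. Since $y\le C\tau^{-1}(1+\tau y)\psi^{1/2}$, we obtain
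$$\Big|\int_\Sigma b\,\partial_{\mathbf n}w_1\Big|\le CB\big(\|H\|+\tau^{-1}\|\psi^{1/2}\nabla H\|\big)\le CB\tau^{-1/2}|b|_\Sigma.$$
Hence $\tau^{1/2}|\partial_{\mathbf n}w_1|_\Sigma\le CB$, and (c) follows from $w=w_2+\chi w_1$. □

**3.3. Proof of Theorem 2.** We return to Euclidean notation. We have
$$\Delta\xi=\nabla\pi-F,\qquad\Delta\pi=\operatorname{div}F.$$
The pressure has no boundary condition. To estimate its trace we use
$$h=\xi\cdot\nabla d-\tfrac12d\pi,$$
a curved version of the harmonic function in the classical Papkovich–Neuber representation. On $\Gamma_c$ we have $h=0$ and $\partial_{\mathbf n}h=\pi/2$. The pressure gradient cancels in its Laplacian:
$$\Delta h=-\tfrac12F\cdot\nabla d+2\nabla\xi:\nabla^2d+\xi\cdot\nabla\Delta d-\tfrac12\pi\Delta d-\tfrac12\operatorname{div}(dF).$$
All terms except the last are bounded by $CZ$, where $Z=|\xi|+|\nabla\xi|+|\pi|$.

Let $r_0\le r_1$, and let $0\le\chi\le1$ be a smooth cutoff equal to one for $r\le r_0/2$ and to zero for $r\ge r_0$. We apply Lemma 3.2 to $\chi h$, $\chi\pi$, and the components of $\chi\xi$. This is justified by Lemma 3.1: for fixed $\tau$ the weighted volume norms are finite, and an additional cutoff at the origin can be removed.

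Terms containing derivatives of $\chi$ are included in $f$. They contribute at most
$$\mathcal E=C(r_0)\,\tau e^{\tau m_0},\qquad m_0=\sup_{r_0/2\le r\le r_0}\varphi_2,$$
where $C(r_0)$ may depend on the solution. The constants $C$ below are independent of $r_0$ and $\tau$.

First apply (c) to $\chi h$ with $\beta=1$ and $s=-6/5$. Because $(1+\tau y)e^{\tau\varphi_1}\le\delta^{-2}e^{\tau\varphi_2}$, we get
$$\tau^{1/2}[\chi\pi]\le C\|r^{2/5}\chi Z\|_{(2)}+\mathcal E.$$
Next apply (b) to $\chi\pi$ with $\beta=2$ and $s=0$:
$$\tau^{1/2}\|r^{1/10}\chi\pi\|_{(2)}\le C\|r\chi Z\|_{(2)}+C\tau^{1/2}[\chi\pi]+\mathcal E.$$
Finally apply (a) to $\chi\xi$ with $\beta=2$ and $s=-9/10$:
$$\tau\|r^{-4/5}\chi\xi\|_{(2)}+\|r^{1/5}\chi\nabla\xi\|_{(2)}\le C\|r^{11/10}\chi Z\|_{(2)}+C\tau^{1/2}\|r^{1/10}\chi\pi\|_{(2)}+\mathcal E.$$
Together these inequalities give
$$\|r^{1/5}\chi Z\|_{(2)}\le C\|r^{2/5}\chi Z\|_{(2)}+C\mathcal E.$$
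Choose $r_0$ with $Cr_0^{1/5}\le1/2$ and absorb the first term on the right. Letting $\tau\to\infty$ shows that $Z=0$ wherever $r<r_0/2$ and $-\log r>m_0+1$. □

## 4. Finite-dimensional control and stability of the minimal drag

In this section every element of $\mathcal U$ is assumed to be bounded and unsaturated, as under (P). Optimal solutions exist whenever admissible pairs do, by the coercivity of $J$ and the weak continuity of $c$.

**COROLLARY 4.1.** *Let $\mathcal U_1\subset\mathcal U_2\subset\cdots$ be closed convex subsets of $\mathcal U$, possibly finite-dimensional, with dense union. For every $R$ and all sufficiently large $m$, the set $\mathcal U_m$ has property C at every admissible pair with $\|v\|_1\le R$. If $\mathcal U_1$ has an admissible pair, then for large $m$ every optimal solution for $\mathcal U_m$ satisfies the corresponding rule (2.2).*

*Proof.* Suppose the first assertion fails. Along a subsequence there are admissible pairs $(v_m,g_m)$ with $g_m\in\mathcal U_m$ and $\|v_m\|_1\le R$, and $\xi_m\in N(v_m)$, such that
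$$a(\xi_m,\xi_m)=1,\qquad\ell_{v_m}(E(g'-g_m),\xi_m)\ge0\quad\forall g'\in\mathcal U_m.$$
Pass to weak limits $v,g,\xi$. Then $(v,g)$ is admissible for $\mathcal U$ and $\xi\in N(v)$.

The identities $\ell_{v_m}(\xi_m,\xi_m)=0=\ell_v(\xi,\xi)$ and the weak continuity of $c$ give $a(\xi,\xi)=1$. So $\xi_m\to\xi$ strongly. It follows that $\ell_v(E(g'-g),\xi)\ge0$ for $g'\in\bigcup\mathcal U_m$, and then for all $g'\in\mathcal U$. This contradicts Theorem 1.

If $\mathcal U_1$ has an admissible pair, the optimal flows are bounded uniformly in $m$. Property C implies (2.2) as in the proof of Theorem 1. □

**COROLLARY 4.2.** *Suppose that an admissible pair exists. For $z\in X$ with $\gamma_cz=0$, let $j(z)$ be the minimal drag for the inflow $v_\infty+z|_{\Gamma_{(1)}}$. Then $j$ is finite and Lipschitz near $z=0$.*

*Proof.* Let $(\hat v,\hat g)$ be any optimal pair for $z=0$, and let $\mathcal G(w,z)\in V'$ be the residual of $\hat v+w+z$. Under (2.6), Robinson's stability theorem [17] gives
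$$\operatorname{dist}\big(w,\{w'\in K(\hat g):\mathcal G(w',z)=0\}\big)\le C\|\mathcal G(w,z)\|\tag{4.1}$$
for small $w\in K(\hat g)$ and small $z$. In particular, $j$ is finite near $0$ and upper semicontinuous at $0$.

If $j$ were not Lipschitz near $0$, there would be $z_k,z_k'\to0$ with $j(z_k')-j(z_k)>k\|z_k'-z_k\|_1$. Let $v_k$ be optimal for $z_k$. A subsequence converges weakly to an admissible flow $\hat v$ for $z=0$. By upper semicontinuity, $\hat v$ is optimal and $J(v_k)\to J(\hat v)$. Korn's inequality then gives strong convergence.

Apply (4.1) at this $\hat v$, with $w=v_k-\hat v-z_k$ and $z=z_k'$. It gives $j(z_k')\le j(z_k)+C\|z_k'-z_k\|_1$, a contradiction. □

## 5. A saturated optimal control without a multiplier

The exception in Theorem 1(ii) cannot be removed.

**THEOREM 3.** *There are a planar annulus, smooth Dirichlet data $v_\infty$ of nonzero flux, and sets $A(s)$ with nonempty interior satisfying (L), for which the problem with $\nu=1$ has a unique optimal solution, and no $\hat\xi\in V$ satisfies (2.2) at that solution.*

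We use polar coordinates $(r,\theta)$ and take
$$\Omega=\{1<r<e^L\},\qquad\Gamma_c=\{r=1\},\qquad v_0=\frac qr(e_r+\kappa e_\theta).$$
This potential flow solves both the Stokes and the Navier–Stokes equations. Let $v_\infty$ and $g_0$ be its traces on the outer and inner circles.

Ilin and Morgulis [12] studied the stability of this flow. The limiting equation in the next proof is their inviscid dispersion relation at eigenvalue zero. Call a field *odd* if its polar components change sign under a half-turn.

**LEMMA 5.1.** *The positive numbers $q,\kappa,L$ can be chosen so that $\ker(L_{v_0}|_V)$ and $N(v_0)$ consist of odd fields, and some $\xi_0\in N(v_0)$ has $\partial_{\mathbf n}\xi_0\not\equiv0$ on $\Gamma_c$.*

*Proof.* Decompose the kernel into angular modes. In mode zero the radial velocity vanishes, and $rw_\theta$ is a combination of $1$ and $r^{q+2}$. The boundary conditions make it zero.

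For $m\ge1$, let the stream function be $\psi(t)e^{im\theta}$, where now $t=\log r$. The linearized vorticity equation is $-\Delta\omega+v_0\cdot\nabla\omega=0$. It is equivalent to
$$\psi''-m^2\psi=c_+e^{z_+t}+c_-e^{z_-t},\qquad z_\pm=2+\tfrac12\Big(q\pm\sqrt{q^2+4m^2+4im\kappa q}\Big).$$
A curl-free field of nonzero mode is a gradient, so the pressure imposes no further condition. Define
$$I_m(z)=\int_0^Le^{zt}\sinh m(L-t)\,dt=\frac{me^{zL}-m\cosh mL-z\sinh mL}{z^2-m^2},$$
$$\tilde I_m(z)=\int_0^Le^{zt}\sinh mt\,dt=e^{zL}I_m(-z).$$
There is a nonzero solution with $\psi=\psi'=0$ at both ends exactly when
$$\Lambda_m:=I_m(z_-)\tilde I_m(z_+)-I_m(z_+)\tilde I_m(z_-)=0.$$
For fixed $m$ and $q\to\infty$, we have $z_+=q+O(1)$ and $z_-\to2-im\kappa$. The explicit formulas show that $\tilde I_m(z_+)\ne0$ for large $q$, and that
$$\Lambda_m/\tilde I_m(z_+)\longrightarrow I_m(2-im\kappa)\tag{5.1}$$
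locally in $C^1$ as a function of $(\kappa,L)$.

For $m=1$ the limit vanishes exactly when
$$Y:=e^{zL}-\cosh L-z\sinh L=0,\qquad z=2-i\kappa.$$
The numbers $e^{zL}$ and $\cosh L+z\sinh L$ have equal moduli if
$$\kappa^2\sinh^2L=e^{4L}-(\cosh L+2\sinh L)^2.$$
The right side is positive because $I_1(2)>0$. Along the resulting curve, $\kappa L\to\infty$ as $L\to\infty$, while $\cosh L+z\sinh L$ stays in the fourth quadrant. The phases therefore agree at some point $(\kappa_0,L_0)$.

At this zero, $\partial_LY=(z^2-1)\sinh L$ and $\partial_\kappa Y=-i(Le^{zL}-\sinh L)$. Up to sign, the real Jacobian is
$$\sinh^2L\,\big\{3(L\coth L-1+2L)+\kappa^2(2L+1-L\coth L)\big\}.$$
It is nonzero because $1<L\coth L<1+L$. By (5.1) and the implicit function theorem, for all large $q$ there is a zero $(\kappa(q),L(q))$ of $\Lambda_1$. It is real analytic in $q$ and tends to $(\kappa_0,L_0)$.

For $m\ge2$ and $\kappa>0$,
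$$|\cosh mL+(2/m-i\kappa)\sinh mL|>\cosh2L+\sinh2L=e^{2L},$$
so $I_m(2-im\kappa)\ne0$. Along our curve, each $\Lambda_m$ with $m\ge2$ is thus analytic in $q$ and not identically zero. Choose a large $q$ outside the countable union of their zero sets. The kernel then contains only the modes $\pm1$.

The operator $L_{v_0}|_V$ splits into odd and even parts, each of index zero. The even part is injective, hence invertible, so $N(v_0)$ also consists of odd fields.

Suppose that $\partial_{\mathbf n}\xi=0$ on $\Gamma_c$ for all $\xi\in N(v_0)$. By (2.4) and the Fredholm alternative, there is $w\in X_c$ with $L_{v_0}w=0$ and $\gamma_cw=\cos\theta\,e_\theta$. Its first mode has $\psi(0)=\psi(L)=\psi'(L)=0$ and $\psi'(0)\ne0$. Integration by parts gives
$$c_+\tilde I_1(z_+)+c_-\tilde I_1(z_-)=0,\qquad c_+I_1(z_+)+c_-I_1(z_-)=-\psi'(0)\sinh L\ne0.$$
This is impossible, since $\Lambda_1=0$ and $\tilde I_1(z_+)\ne0$. □

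*Proof of Theorem 3.* Let $\lambda$ be the traction (2.4) of $\xi_0$, which is smooth. Choose the constant in the pressure so that $\lambda\cdot\mathbf n>0$ everywhere. For a large $M$, define
$$A(s)=g_0(s)+\{z\in\mathbb R^2:\lambda(s)\cdot z\ge M|z|^{3/2}\}.$$
These sets are smoothly varying translates, rotations and dilations of one compact convex set with nonempty interior. So (L) holds.

*Optimality.* Let $(v,g)$ be admissible with $J(v)\le J(v_0)$. Put $u=v-v_0$, $h=g-g_0$, and $\eta=\|h\|_{L^{3/2}(\Gamma_c)}$. The constants below do not depend on $M$. Since $\Delta v_0=0$,
$$a(v_0,w)=\int_{\Gamma_c}2D(v_0)\mathbf n\cdot w\qquad\forall w\in X_c.\tag{5.2}$$
From $a(u,u)\le-2a(v_0,u)$ we get $\|u\|_1^2\le C\eta$. The state equation reads
$$\ell_{v_0}(u,\zeta)=-c(u,u,\zeta)\qquad\forall\zeta\in V.\tag{5.3}$$

Write $u=u_0+u_1$, where $u_0$ is the $L^2$-orthogonal projection of $u$ onto $\ker(L_{v_0}|_V)$. By the Fredholm alternative and Stokes regularity, there is $\zeta\in V$, with pressure $\sigma$, such that
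$$\ell_{v_0}(w,\zeta)=\int_\Omega u_1\cdot w\quad\forall w\in V,\qquad\|\zeta\|_2+\|\sigma\|_1\le C\|u_1\|_0.$$
Green's formula, (5.3), and the embedding $H^{1/2}(\Gamma_c)\subset L^3(\Gamma_c)$ give
$$\|u_1\|_0^2=-c(u,u,\zeta)-\int_{\Gamma_c}(\partial_{\mathbf n}\zeta-\sigma\mathbf n)\cdot h\le C\eta\|u_1\|_0.$$
Thus $\|u_1\|_0\le C\eta$.

Since $u_0$ and $\xi_0$ are odd, $\int_\Omega u_0\cdot D(\xi_0)u_0=0$. The control constraint, (2.4) and (5.3) now yield
$$M\eta^{3/2}\le\int_{\Gamma_c}\lambda\cdot h=\int_\Omega u\cdot D(\xi_0)u\le C\|u\|_0\|u_1\|_0\le C\eta^{3/2}.$$
For $M>C$ this forces $\eta=0$, and then $u=0$. So $(v_0,g_0)$ is the unique optimal solution.

*Failure of (2.2).* Suppose that $\hat\xi$ satisfies (2.2). By (5.2), $\hat\xi\in N(v_0)$. Let $\hat\lambda$ be its traction and put $\mu=4D(v_0)\mathbf n+\hat\lambda$. Then
$$\int_{\Gamma_c}\mu\cdot(g-g_0)\ge0\qquad\forall g\in\mathcal U.$$

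Let $\lambda^\perp$ be $\lambda$ rotated through a right angle. By Lemma 5.1, $\lambda^\perp\cdot\mathbf n\not\equiv0$. We can therefore choose a smooth $f_0$ so that $k=\lambda+f_0\lambda^\perp$ has zero flux. If $f$ is smooth, $f\lambda^\perp$ has zero flux, and $\varepsilon>0$, then
$$g_0+t(\pm f\lambda^\perp+\varepsilon k)\in\mathcal U\quad\text{for small }t>0.$$
Letting $\varepsilon\to0$ gives $\int f\lambda^\perp\cdot\mu=0$ for all such $f$. Hence $\lambda^\perp\cdot(\mu-c_0\mathbf n)\equiv0$ for some constant $c_0$.

The component $\lambda_\theta$ changes sign under a half-turn, so it vanishes at two opposite points. At these points $\lambda^\perp$ is a nonzero multiple of $e_\theta$, and therefore
$$\mu_\theta=4q\kappa+\hat\lambda_\theta=0$$
at both. But $\hat\lambda_\theta$ takes opposite values there. Adding the two equations gives $q\kappa=0$, a contradiction. □
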